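# The Approximation Threshold for Coordinated Inventory Stocking and Assortment Customization under General Substitutable Choice

Claude

*Autonomous unpublished manuscript*

We consider a firm that splits $K$ units of storage among $n$ products and then offers a customized assortment to each arriving customer. We assume that the choice model is substitutable and that the assortment problem for a single customer is solvable in polynomial time. For this setting, Bai, El Housni, Rusmevichientong and Topaloglu give a $(1-(\sqrt2+1)\sqrt[3]{n/K})$-approximation when $K\ge n$. We give a polynomial-time $\Gamma(K/n)$-approximation for all $K$ and $n$, where $\Gamma$ is defined through the Poisson distribution. We have $\Gamma(K/n)=\frac{K}{K+n}$ for $K\le 3n$, and $\Gamma(K/n)=1-\sqrt{\frac{n}{2\pi K}}+O(\frac nK)$ as $K/n$ grows. For every fixed rational value of $K/n$, we show that improving on $\Gamma(K/n)$ by a constant is NP-hard. Under the narrower class of random utility models, the guarantee remains optimal for $K\le 3n$, and its loss is optimal within a factor of $5+o(1)$ as $K/n$ grows. In particular, general choice models admit no constant-factor approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

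## 1. Introduction

An online retailer with a small warehouse makes two linked decisions. It chooses how much of each product to hold, and it chooses what to show each customer as the stock runs down. When there is little space per product, the retailer must find a few products that suit many types of customers. When there is ample space, it can hold every product, and the main concern is the randomness in demand. It is natural to ask how well an efficient algorithm can do at each level of storage.

In this paper, we answer this question for the model of Bai et al. (2024) under a general choice model. Their main theorem gives a guarantee of $\frac14(1-\frac1e)$ under the multinomial logit model. It also gives a guarantee of $1-(\sqrt2+1)\sqrt[3]{n/K}$ under a general choice model when $K\ge n$. We replace the second guarantee with the best possible one. As they do, we assume that choice is substitutable and that the assortment problem for a single customer is tractable.

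**Technical Contributions:** We give an algorithm, evaluate its guarantee and prove a matching hardness result.

*Performance Guarantee.* Letting $\kappa=K/n$, we obtain a fraction $\Gamma(\kappa)$ of the optimal total expected revenue, where

$$\Gamma(\kappa)=\frac{\kappa}{1+\kappa}\ \text{ for }\kappa\le3,\qquad \Gamma(\kappa)\ge1-\frac{\sqrt3}{4\sqrt\kappa}\ \text{ for }\kappa\ge 3,\qquad \Gamma(\kappa)=1-\frac1{\sqrt{2\pi\kappa}}+O\Big(\frac1\kappa\Big).$$

Bai et al. (2024) report a guarantee of about $1/2$ at $\kappa=70$. We reach $1/2$ at $\kappa=1$ and exceed $0.948$ at $\kappa=70$.

*Computational Complexity.* For every fixed rational $\kappa>0$ and every $\epsilon>0$, it is NP-hard to approximate the problem within $\Gamma(\kappa)+\epsilon$. The hardness is relative to the true optimum, so a stronger relaxation or a more adaptive policy cannot avoid it.

*Random Utility Models.* The instances in the preceding result are substitutable, but they do not come from utility maximization. For random utility models, we show that $\Gamma(\kappa)$ is still optimal when $\kappa\le3$, and that a loss of $(1-o(1))/(5\sqrt{2\pi\kappa})$ is unavoidable for large $\kappa$. Bai et al. (2024) ask whether general choice models admit a constant-factor guarantee. Taking $\kappa$ small shows that they do not, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

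*Positioning Our Work.* The linear program and the customization policy that we use are those of Bai et al. (2024). Their analysis charges one loss for rounding the stocking quantities and another for stockouts. We account for the two together, so that the units added in rounding count as safety stock.

The closest recent work is Feldman et al. (2026). Given an $\alpha$-approximation for the static problem of choosing at most $K$ products and customizing within them, they obtain a $0.486\,\alpha$-approximation. They use a separable Poisson lower bound, stocking quantities that are affine in expected demand, and the linearity of expected sales between integer stocking levels. We use these three ingredients as well, and their stocking rule already yields our bound $\kappa/(1+\kappa)$ for $\kappa\le1$. Their guarantee does not grow with $\kappa$. Our contributions are the exact guarantee at every $\kappa$, the Poisson inequality used to evaluate it, and the hardness results.

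**Related Literature:** Under the multinomial logit model, Sun et al. (2024) improve the constant to $\frac12(1-\frac1e)-\epsilon$. Our guarantee is larger when $\kappa\ge0.47$, and our hardness results do not cover that model. El Housni and Topaloglu (2023) and El Housni and Hennebelle (2026) study the single-period version under the multinomial logit model. Zhang et al. (2025) give additive square-root gaps for a profit objective without customization.

Square-root losses for fixed inventories go back to Gallego and van Ryzin (1994). The constant $1/\sqrt{2\pi}$ is familiar from the correlation gap for a single resource; see Yan (2011). In our problem, one budget must protect products with arbitrarily different demands and revenues.

Our reductions combine label cover with partition systems in the manner of Feige (1998). The soundness property that we need is in the spirit of the quasi-random constructions of Khot (2006). One reduction borrows the geometrically spaced prices of Aouad et al. (2018).

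**Organization:** Section 2 gives the model and Section 3 gives the algorithm. Section 4 defines $\Gamma$ and states the main results. Sections 5 and 6 analyze the stocking and customization decisions. Section 7 establishes hardness and Section 8 concludes.

## 2. Problem Formulation

The products are $\mathcal N=\{1,\dots,n\}$, the customer types are $\mathcal M$ and the time periods are $1,\dots,T$. Product $i$ has revenue $r_i\ge0$. At most one customer arrives in period $t$, and she has type $j$ with probability $\lambda_{jt}$, independently of the past. The input lists these probabilities for every period. We observe her type and offer an assortment $S$ of products that are in stock. She buys product $i$ with probability $\phi_{ij}(S)$, which is zero for $i\notin S$. We make two assumptions throughout.

- **(Substitutability)** We have $\phi_{ij}(S)\ge\phi_{ij}(S')$ whenever $i\in S\subseteq S'$.
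- **(Tractability)** The choice probabilities are rational and computable in polynomial time. For each type $j$ and each $\boldsymbol p\in\mathbb Q^n$, we can solve $\max_{S\subseteq\mathcal N}\sum_ip_i\phi_{ij}(S)$ in polynomial time.

For an inventory vector $\boldsymbol x$, let $\mathcal N(\boldsymbol x)=\{i:x_i\ge1\}$. With $J_{T+1}=0$ and $\boldsymbol e_i$ denoting a unit vector, the optimal value functions satisfy

$$J_t(\boldsymbol x)=J_{t+1}(\boldsymbol x)+\sum_{j\in\mathcal M}\lambda_{jt}\max_{S\subseteq\mathcal N(\boldsymbol x)}\sum_{i\in S}\phi_{ij}(S)\big[r_i+J_{t+1}(\boldsymbol x-\boldsymbol e_i)-J_{t+1}(\boldsymbol x)\big].\tag{1}$$

Given an integer storage capacity $K\ge1$, the optimal total expected revenue is

$$\mathsf{opt}=\max\Big\{J_1(\boldsymbol c):\boldsymbol c\in\mathbb Z_+^n,\ \sum_ic_i\le K\Big\}.$$

An $\alpha$-approximate solution is a feasible stocking vector and a policy that together earn at least $\alpha\,\mathsf{opt}$ in expectation.

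## 3. Approximation Framework

Let $\tau_j=\sum_t\lambda_{jt}$, and discard the types with $\tau_j=0$. We use $w_j(S)$ for the expected number of times that type $j$ is offered $S$. The resulting expected demand for product $i$ is $\mu_i(\boldsymbol w)=\sum_j\sum_S\phi_{ij}(S)\,w_j(S)$. Consider the linear program

$$\mathsf{relax}=\max_{\boldsymbol w\ge0}\Big\{\sum_ir_i\,\mu_i(\boldsymbol w)\ :\ \sum_i\mu_i(\boldsymbol w)\le K,\quad\sum_{S\subseteq\mathcal N}w_j(S)=\tau_j\ \ \forall j\in\mathcal M\Big\}.\tag{2}$$

The expected offer counts of an optimal policy are feasible for (2), so $\mathsf{relax}\ge\mathsf{opt}$. Separation for the dual of (2) is the single-customer problem with $p_i=r_i-\theta$, where $\theta$ is the multiplier of the storage constraint. Thus, the ellipsoid method finds an optimal solution with polynomial support in polynomial time; see Grötschel et al. (1988).

For a feasible $\boldsymbol w$, define

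$$\beta_{it}=\sum_j\lambda_{jt}\sum_S\frac{w_j(S)}{\tau_j}\,\phi_{ij}(S).$$

Let $Z_{it}$ be a sum of independent Bernoulli variables with means $\beta_{it},\dots,\beta_{iT}$, with $Z_{i,T+1}=0$. Note that $\mathbb E\{Z_{i1}\}=\mu_i(\boldsymbol w)$.

**Approximation Framework:**

**Step 1: (Relaxation)** Find an optimal solution $\boldsymbol w$ to (2).

**Step 2: (Stocking)** Choose $\widehat{\boldsymbol c}$ as an optimal solution to

$$\max\Big\{\sum_ir_i\,\mathbb E\{\min\{Z_{i1},c_i\}\}\ :\ \boldsymbol c\in\mathbb Z_+^n,\ \sum_ic_i\le K\Big\}.\tag{3}$$

**Step 3: (Customization)** For a customer of type $j$, draw $S$ with probability $w_j(S)/\tau_j$ and offer the products in $S$ that are in stock.

The $k$-th unit of product $i$ adds $r_i\,\mathbb P\{Z_{i1}\ge k\}$ to the objective of (3). This amount is nonincreasing in $k$ and vanishes for $k>T$. We therefore solve (3) in polynomial time by computing these $nT$ numbers through convolution and picking the largest $\min\{K,nT\}$ of them.

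## 4. Threshold Function and Main Results

Let $D_\mu$ be a Poisson random variable with mean $\mu$. For real $c\ge0$, let

$$s(\mu,c)=\mathbb E\{\min\{D_\mu,c\}\}.$$

For $\mu>0$, the function $s(\mu,\cdot)$ is continuous and concave. It has right derivative $\mathbb P\{D_\mu>c\}>0$ and increases from $0$ to $\mu$. Thus, for $\alpha\in[0,1)$, there is a unique $C_\alpha(\mu)$ with $s(\mu,C_\alpha(\mu))=\alpha\mu$. This is the stock needed to serve a fraction $\alpha$ of the demand. We set $C_\alpha(0)=0$.

We call $\alpha\in[0,1)$ *attainable at* $\kappa>0$ if, for every $h\ge1$ and all $\mu_1,\dots,\mu_h\ge0$,

$$\sum_{i=1}^h\mu_i\le\kappa h\quad\Longrightarrow\quad\sum_{i=1}^hC_\alpha(\mu_i)\le\kappa h.$$

The *threshold* $\Gamma(\kappa)$ is the supremum of the values attainable at $\kappa$. Our first theorem shows that the framework achieves it. The framework itself never needs to compute $\Gamma$.

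**Theorem 4.1 (Performance Guarantee)** *Under substitutability and tractability, the approximation framework runs in polynomial time and earns a total expected revenue of at least $\Gamma(K/n)\,\mathsf{relax}\ge\Gamma(K/n)\,\mathsf{opt}$.*

The next theorem evaluates the threshold.

**Theorem 4.2 (Value of the Threshold)** *The threshold has the following properties.*

*(a) For $0<\kappa\le3$, we have $\Gamma(\kappa)=\frac\kappa{1+\kappa}$.*

*(b) For $\kappa\ge3$, we have $\Gamma(\kappa)\ge1-\frac{\sqrt3}{4\sqrt\kappa}$.*

*(c) For $\kappa\ge1$, we have $\big|\Gamma(\kappa)-\big(1-\frac1{\sqrt{2\pi\kappa}}\big)\big|\le\frac1\kappa$.*

Parts (a) and (b) give $\Gamma(\kappa)\ge1-\frac1{2\sqrt\kappa}$ for all $\kappa>0$. In particular, we improve on $1-(\sqrt2+1)\kappa^{-1/3}$ for every $\kappa\ge1$.

We say that the problem is *NP-hard to approximate within* $\rho$ if, given an instance and a number $W>0$, it is NP-hard to distinguish $\mathsf{opt}\ge W$ from $\mathsf{opt}<\rho W$. In a *ranking-based* model, a customer draws a list of products from an explicitly given distribution and buys the first offered product on the list, if there is one. Every such model is a random utility model and is substitutable. Let $\psi(\kappa)=\mathbb P\{D_\kappa=\lfloor\kappa\rfloor\}$.

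**Theorem 4.3 (Complexity)** *Fix a rational $\kappa>0$ and $\epsilon>0$. Consider the instances with $K=\kappa n$ in which the choice probabilities of each type depend on a number of products that is bounded in terms of $\kappa$ and $\epsilon$.*

*(a) Under substitutable choice models, the problem is NP-hard to approximate within $\Gamma(\kappa)+\epsilon$.*

*(b) Under ranking-based models, the problem is NP-hard to approximate within $\min\{\frac\kappa{1+\kappa},\,1-\frac15\psi(\kappa)\}+\epsilon$.*

These instances satisfy tractability by enumeration. In our reductions, $T\max_ir_i/W$ is polynomially bounded, so simulation estimates the revenue of any polynomial-time policy to within a small multiple of $W$. Hence, a randomized polynomial-time algorithm that beats either bound by a constant would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. By Stirling's formula, $\psi(\kappa)=(1+o(1))/\sqrt{2\pi\kappa}$, which gives the factor of $5+o(1)$ stated in the introduction.

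## 5. Stocking Decisions under a General Choice Model

We first relate problem (3) to the threshold. We state the next lemma for any feasible solution to (2), because we also use it in the hardness proofs.

**Lemma 5.1 (Stocking)** *Let $\boldsymbol w$ be feasible for (2), and suppose that $\mu_i(\boldsymbol w)>0$ for at most $h$ products, where $h\ge1$ is an integer. The optimal objective value of (3) is at least $\Gamma(K/h)\sum_ir_i\,\mu_i(\boldsymbol w)$.*

*Proof:* Write $\mu_i=\mu_i(\boldsymbol w)$. The objective of (3) is separable, concave and linear between consecutive integers. Allowing real $c_i$ gives a fractional knapsack problem with unit sizes and integer capacity, so it does not change the optimal objective value.

At every nonnegative integer, a concave function $f$ lies on or below the line through $(0,f(0))$ and $(1,f(1))$. Thus, $\mathbb E\{f(D_\beta)\}\le(1-\beta)f(0)+\beta f(1)$. Replacing the Bernoulli terms of $Z_{i1}$ with independent Poisson terms one at a time, we get $\mathbb E\{\min\{Z_{i1},c\}\}\ge s(\mu_i,c)$.

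Let $\alpha$ be attainable at $K/h$ and set $c_i=C_\alpha(\mu_i)$. Pad the positive demands with zeros to form a list of length $h$. Since $\sum_i\mu_i\le K$, attainability gives $\sum_ic_i\le K$. This solution has objective value at least $\alpha\sum_ir_i\mu_i$. Taking the supremum over $\alpha$ completes the proof. ∎

To evaluate the threshold, we compare expected leftover with expected shortage. Let $k=\lfloor c\rfloor$, $F=\mathbb P\{D_\mu\le k\}$ and $p=\mathbb P\{D_\mu=k\}$. Using $\mathbb E\{D_\mu\mathbf 1(D_\mu\le k)\}=\mu(F-p)$, we have

$$\mathbb E\{[c-D_\mu]^+\}=\mu p+(c-\mu)F,\qquad\mathbb E\{[D_\mu-c]^+\}=\mu p-(c-\mu)(1-F).\tag{4}$$

Setting $c=\mu=\kappa$ gives $s(\kappa,\kappa)=\kappa\,(1-\psi(\kappa))$. The next lemma, proved in Appendix A, shows that the two quantities in (4) cannot both be large.

**Lemma 5.2 (Leftover and Shortage)** *For $\mu>0$ and $c\ge1$, we have*

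$$\mathbb E\{[c-D_\mu]^+\}\ \mathbb E\{[D_\mu-c]^+\}\le\mu\,\min\Big\{\frac3{16},\ \frac1{2\pi}+\frac1{16\lfloor c\rfloor}\Big\}.$$

**Proof of Theorem 4.2:**

*Upper bounds.* Let $\alpha$ be attainable at $\kappa$. Since $s(\mu,c)\le c$ and $s(\mu,c)\le c\,\mathbb P\{D_\mu\ge1\}\le c\mu$, we have $C_\alpha(\mu)\ge\max\{\alpha\mu,\alpha\}$ for $\mu>0$. Take a list with one entry equal to $\kappa(h-1)$ and $h-1$ entries equal to $\kappa/(h-1)$. Attainability gives $\alpha(\kappa+1)(h-1)\le\kappa h$. Letting $h\to\infty$, we get $\Gamma(\kappa)\le\kappa/(1+\kappa)$.

The list with the single entry $\kappa$ gives $\Gamma(\kappa)\le1-\psi(\kappa)$. Suppose that $\kappa\ge1$ and let $k=\lfloor\kappa\rfloor$. The function $y\mapsto y^{k+1/2}e^{-y}/k!$ is log-concave, so its minimum over $[k,k+1]$ is at an endpoint. By Stirling's formula, both endpoint values are at least $e^{-1/(12k)}/\sqrt{2\pi}$. Since $k\ge\kappa/2$, we obtain

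$$\psi(\kappa)\ge\frac{1-\frac1{12k}}{\sqrt{2\pi\kappa}}\ge\frac1{\sqrt{2\pi\kappa}}-\frac1\kappa.$$

This proves the upper bounds in (a) and (c).

*Lower bounds.* For $\alpha\in(0,1)$, let $\sigma=(1-\alpha)\kappa$ and $c=\alpha\mu+\sigma$. It is enough to show that

$$s(\mu,c)\ge\alpha\mu\qquad\text{for all }\mu>0.\tag{5}$$

Indeed, (5) gives $\sum_iC_\alpha(\mu_i)\le\alpha\kappa h+\sigma h=\kappa h$ whenever $\sum_i\mu_i\le\kappa h$, so $\alpha$ is attainable. We make two observations.

First, if $c<1$ and $\sigma\ge\alpha$, then (5) holds, because

$$s(\mu,c)=c\,(1-e^{-\mu})\ge\alpha(1+\mu)\,\frac{\mu}{1+\mu}=\alpha\mu.$$

Second, if $c\ge1$ and (5) fails, then the expected leftover $c-s(\mu,c)$ exceeds $\sigma$ and the expected shortage $\mu-s(\mu,c)$ exceeds $(1-\alpha)\mu$. Their product exceeds $\mu\sigma^2/\kappa$. By Lemma 5.2, (5) therefore holds whenever $c\ge1$ and

$$\frac{\sigma^2}\kappa\ge\min\Big\{\frac3{16},\ \frac1{2\pi}+\frac1{16\lfloor c\rfloor}\Big\}.\tag{6}$$

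For (a), take $\alpha=\kappa/(1+\kappa)$, so that $\sigma=\alpha$. If $1\le\kappa\le3$, then $\sigma^2/\kappa=\alpha(1-\alpha)\ge\frac3{16}$, and the two observations give (5). If $\kappa\le1$, then $c=\alpha(1+\mu)\le\frac12(1+\mu)$, which implies $[c-y]^+\le c\,(1-\frac y{1+\mu})^2$ for all $y\ge0$. Taking expectations at $y=D_\mu$, the expected leftover is at most $c/(1+\mu)=\alpha$. Thus, $s(\mu,c)\ge c-\alpha=\alpha\mu$.

For (b), take $\sigma=\sqrt{3\kappa}/4$ and $\alpha=1-\sigma/\kappa$. Condition (6) holds. We also have $\sigma\ge\alpha$, because $\sigma+\sigma/\kappa=\frac{\sqrt3}4(\sqrt\kappa+1/\sqrt\kappa)\ge1$ for $\kappa\ge3$.

For (c), let $y=\sqrt{\kappa/(2\pi)}$, and take $\sigma=y+1$ and $\alpha=1-\sigma/\kappa$. There is nothing to prove if $\alpha\le0$. Otherwise, $c\ge y+1$, so $c\ge1$ and $\lfloor c\rfloor\ge y$. Condition (6) follows from $\sigma^2/\kappa\ge(y^2+2y)/\kappa=\frac1{2\pi}+\frac1{\pi y}$. ∎

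## 6. Assortment Customization Policy

For $x\in\mathbb Z_+$, define $u_{it}(x)=\mathbb E\{\min\{Z_{it},x\}\}$ and $z_{it}(x)=\mathbb P\{Z_{i,t+1}<x\}$. Note that $z_{it}(x)\in[0,1]$ and $z_{it}(0)=0$. Conditioning on the first Bernoulli term gives

$$u_{it}(x)=u_{i,t+1}(x)+\beta_{it}\,z_{it}(x),\qquad z_{it}(x)=1+u_{i,t+1}(x-1)-u_{i,t+1}(x)\ \text{ for }x\ge1.\tag{7}$$

The next lemma is due to Bai et al. (2024, Lemmas F.1 and F.2). We include a short proof.

**Lemma 6.1 (Policy Performance)** *For any feasible $\boldsymbol w$, the policy in Step 3 earns at least $\sum_ir_i\,u_{i1}(c_i)$ in expectation from initial inventories $\boldsymbol c$.*

*Proof:* Let $V_t(\boldsymbol x)$ be the expected revenue of the policy from period $t$ onward, and let $U_t(\boldsymbol x)=\sum_ir_iu_{it}(x_i)$. We show that $V_t\ge U_t$ by backward induction, starting from $V_{T+1}=U_{T+1}=0$. Let $q_i$ be the probability that the policy sells product $i$ in period $t$ and state $\boldsymbol x$. By substitutability, $q_i\ge\beta_{it}$ for $i\in\mathcal N(\boldsymbol x)$. The induction hypothesis and (7) give

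$$V_t(\boldsymbol x)\ge U_{t+1}(\boldsymbol x)+\sum_{i\in\mathcal N(\boldsymbol x)}q_i\,r_i\,z_{it}(x_i)\ge U_{t+1}(\boldsymbol x)+\sum_i\beta_{it}\,r_i\,z_{it}(x_i)=U_t(\boldsymbol x).\qquad∎$$

**Proof of Theorem 4.1:** Apply Lemma 5.1 with an optimal $\boldsymbol w$ and $h=n$, followed by Lemma 6.1. The running time was established in Section 3. ∎

The same two lemmas, together with Theorem 4.2, give a bound that we use in the next section. If $\boldsymbol w$ is feasible for (2) and at most $h$ products have $\mu_i(\boldsymbol w)>0$, then

$$\mathsf{opt}\ge\big(1-\sqrt{h/K}\big)\sum_ir_i\,\mu_i(\boldsymbol w).\tag{8}$$

## 7. Computational Complexity

We construct instances in which it is hard to tell two situations apart. In the first, all demand can be steered to a few products, so (8) shows that little revenue is lost. In the second, no policy can do much better than facing a fixed demand stream for every product.

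An *array system* with parameters $(Q,d)$ has a ground set $\Omega$ of size $N$, partitioned into levels $1,\dots,d$, and a list $\mathcal A$ of arrays. Each array is a $Q\times d$ matrix of distinct elements of $\Omega$, and its column $\ell$ lies in level $\ell$. We write $A_{jb}$ for the set of entries in row $b$ of array $j$. The next lemma is proved in Appendix B.

**Lemma 7.1 (Hidden Rows)** *For every rational $\delta\in(0,1)$, there are integers $Q$ and $d\ge2$ with $Q\le\delta d$ for which it is NP-hard to distinguish the following two cases for an array system.*

*(Yes) Some set $\Omega^*\subseteq\Omega$ with $|\Omega^*|\le\delta N$ contains a whole row of every array.*

*(No) For every $\boldsymbol z\in[0,1]^\Omega$, we have*

$$\frac1{|\mathcal A|}\sum_{j\in\mathcal A}\max_b\frac1d\sum_{i\in A_{jb}}z_i\ \le\ \frac1N\sum_{i\in\Omega}z_i+\delta.\tag{9}$$

*Moreover, we may require $N$ to be a multiple of any fixed integer, and hence larger than any fixed constant.*

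We also use two standard facts. First, suppose that $H_{T+1}=0$ and that the functions $H_t$ satisfy (1) with "$\ge$" in place of "$=$". Then $J_t\le H_t$ by backward induction. Second, if $Z$ is binomial with parameters $(T,\mu/T)$, then

$$\mathbb E\{\min\{Z,c\}\}\le s(\mu,c)+\mu^2/T.\tag{10}$$

To see (10), couple each Bernoulli term of mean $\beta=\mu/T$ monotonically with a Poisson term of the same mean. Their expected absolute difference is $2(\beta-1+e^{-\beta})\le\beta^2$.

**Proof of Theorem 4.3(a):**

*Demands and revenues.* Since $\Gamma(\kappa)<1$, we may assume that $\Gamma(\kappa)+\epsilon<1$. The value $\alpha=\Gamma(\kappa)+\epsilon/4$ is not attainable. Hence, there are $\bar\mu_1,\dots,\bar\mu_h\ge0$ with $\sum_k\bar\mu_k\le\kappa h$ and $\sum_k\bar c_k>\kappa h$, where $\bar c_k=C_\alpha(\bar\mu_k)$.

Set $\bar r_k=1/\mathbb P\{D_{\bar\mu_k}>\bar c_k\}$ if $\bar\mu_k>0$, and $\bar r_k=0$ otherwise. By concavity,

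$$\bar r_k\,s(\bar\mu_k,y)\le\alpha\,\bar r_k\bar\mu_k+y-\bar c_k\qquad\text{for all }y\ge0.$$

Thus, $\sum_k\bar r_k\,s(\bar\mu_k,y_k)\le\alpha\sum_k\bar r_k\bar\mu_k$ whenever $\boldsymbol y\ge0$ and $\sum_ky_k\le\kappa h$. The function $s$ is 1-Lipschitz in $\mu$ and is bounded by $\mu$. We can therefore round each $\bar\mu_k$ and $\bar r_k$ down to a nearby rational, keeping $\sum_k\bar r_k\bar\mu_k>0$, so that

$$\sum_k\bar r_k\,s(\bar\mu_k,y_k)\le\Big(\Gamma(\kappa)+\frac\epsilon2\Big)\sum_k\bar r_k\bar\mu_k\qquad\text{whenever }\boldsymbol y\ge0,\ \sum_ky_k\le\kappa h.\tag{11}$$

All of these numbers depend only on $\kappa$ and $\epsilon$.

*The instance.* Take an array system from Lemma 7.1 with $\kappa N$ an integer. The products are $h$ disjoint copies of $\Omega$, and each product in copy $k$ has revenue $\bar r_k$. Set $n=hN$ and $K=T=\kappa n$.

For each copy $k$ and array $j$, a customer of type $(k,j)$ arrives in each period with probability $\bar\mu_kN/(T|\mathcal A|)$. These probabilities sum to at most one. She considers only the entries of array $j$ in copy $k$. If all the offered entries lie in one row, then she buys each of them with probability $1/d$. Otherwise, she buys nothing. Adding a product to an assortment never raises the choice probability of another product, so the model is substitutable. Let $R=N\sum_k\bar r_k\bar\mu_k$.

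*Yes case.* Offer each type a row that lies in its copy of $\Omega^*$. Every customer makes a purchase. This gives a solution to (2) with total demand $N\sum_k\bar\mu_k\le K$ and objective value $R$, and it uses at most $\delta n$ products. By (8), we have $\mathsf{opt}\ge(1-\sqrt{\delta/\kappa})\,R$.

*No case.* For a product $i$ in copy $k$, define $u_{it}$ and $z_{it}$ as in Section 6 with $\beta_{it}=\bar\mu_k/T$. Let

$$H_t(\boldsymbol x)=\sum_ir_i\,u_{it}(x_i)+\delta R\,\frac{T-t+1}T.$$

By (7), the bracket in (1), evaluated with $H_{t+1}$, equals $r_iz_{it}(x_i)\ge0$. Thus, the maximum in (1) for type $(k,j)$ is at most $\bar r_k\max_b\frac1d\sum_{i\in A_{jb}}z_{it}(x_i)$, with the rows taken in copy $k$. Applying (9) to each copy, the sum over the types in (1) is at most

$$\sum_k\frac{\bar r_k\bar\mu_kN}T\Big(\frac1N\sum_{i\text{ in copy }k}z_{it}(x_i)+\delta\Big)=H_t(\boldsymbol x)-H_{t+1}(\boldsymbol x),$$

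where the equality uses (7). Hence, $J_1\le H_1$.

For a feasible stocking vector $\boldsymbol c$, let $y_k$ be its average over copy $k$, so that $\sum_ky_k\le\kappa h$. Using (10), the concavity of $s(\bar\mu_k,\cdot)$ and (11), we get

$$J_1(\boldsymbol c)\le N\sum_k\bar r_k\,s(\bar\mu_k,y_k)+\frac NT\sum_k\bar r_k\bar\mu_k^2+\delta R\le\Big(\Gamma(\kappa)+\frac\epsilon2+\delta\Big)R+\frac1{\kappa h}\sum_k\bar r_k\bar\mu_k^2.$$

The last term is a constant, whereas $R$ is proportional to $N$. Choose $\delta$ small and then $N$ large. The ratio of the bound in the No case to the bound in the Yes case is then below $\Gamma(\kappa)+\epsilon$. ∎

The proof of Theorem 4.3(b) uses the same array systems and is in Appendix C.

## 8. Conclusions

For substitutable choice models with a tractable single-customer problem, we showed that $\Gamma(K/n)$ is the approximation threshold for joint stocking and customization at every fixed rational ratio $K/n$. One linear program and one newsvendor problem suffice to attain it.

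Two questions remain. First, under random utility models, we determined the threshold for $K\le3n$, but for large $K/n$ our bounds on the loss differ by a factor of about five. Second, our hardness results do not apply to the multinomial logit model, where the best dependence on $K/n$ may be different.

## Appendix A: Leftover and Shortage under Poisson Demand

We prove Lemma 5.2. We use a statement of Ramanujan, proved by Szegő (1928) and Watson (1929). For every integer $k\ge1$,

$$\frac{e^k}2=\sum_{i=0}^{k-1}\frac{k^i}{i!}+\theta_k\frac{k^k}{k!}\qquad\text{with}\qquad\frac13<\theta_k<\frac12.\tag{12}$$

The next lemma is a Poisson analogue of the classical inequality $\varphi^2\le\frac2\pi\Phi(1-\Phi)$ for the normal density and distribution function.

**Lemma A.1 (Poisson Inequality)** *Let $k\ge1$ be an integer and let $\gamma=\min\{\frac34,\frac2\pi+\frac1{4k}\}$. For all $\mu>0$, the quantities $p=\mathbb P\{D_\mu=k\}$ and $F=\mathbb P\{D_\mu\le k\}$ satisfy $\mu p^2\le\gamma F(1-F)$.*

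*Proof:* We view $p$ and $F$ as functions of $\mu$, so that $F'=-p$ and $p'=(k/\mu-1)\,p$. Let $a=k+\frac12$ and $G=\gamma F(1-F)-\mu p^2$. The function $G$ tends to zero at both $0$ and $\infty$. Differentiating gives $G'=p\,M$, where

$$M=\gamma(2F-1)-2(a-\mu)\,p,\qquad M'=\frac{2p}\mu\big[(1-\gamma)\mu-(a-\mu)(k-\mu)\big].$$

The bracket is a quadratic in $\mu$. By Rolle's theorem, $M$ has at most three zeros on $(0,\infty)$.

We locate these zeros. The function $M$ tends to $\gamma$ at $0$ and to $-\gamma$ at $\infty$. By (12), we have $F(k)=\frac12+(1-\theta_k)\,p(k)$. Since $\gamma\le\frac34$ and $\theta_k>\frac13$, it follows that

$$M(k)=p(k)\,\big[2\gamma(1-\theta_k)-1\big]<0.$$

Because $p$ is maximized at $\mu=k$ and $\theta_k<\frac12$, we have $F(a)\ge F(k)-\frac12p(k)>\frac12$, so $M(a)>0$. Thus, $M$ has exactly three zeros, its signs are $+,-,+,-$, and its middle zero $\mu^*$ lies in $(k,a)$. It is therefore enough to show that $G(\mu^*)\ge0$.

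At $\mu^*$, we have $2F-1=2(a-\mu)p/\gamma$. Substituting into $F(1-F)=\frac14-\frac14(2F-1)^2$ gives

$$G(\mu^*)=\frac\gamma4-L(\mu^*),\qquad\text{where}\qquad L(\mu)=p^2\Big[\mu+\frac{(a-\mu)^2}\gamma\Big].$$

On $[k,a]$, we have

$$L'(\mu)=\frac{2p^2(a-\mu)}{\gamma\mu}\big[(a-\mu)(k-\mu)-(1-\gamma)\mu\big]\le0.$$

Hence, $L(\mu^*)\le L(k)=p(k)^2\,(k+\frac1{4\gamma})$.

For $k\in\{1,2\}$, we have $\gamma=\frac34$. The values of $L(k)$ are $\frac4{3e^2}<0.181$ and $\frac{28}{3e^4}<0.171$, both below $\gamma/4=0.1875$. For $k\ge3$, we have $\gamma=\frac2\pi+\frac1{4k}$. Stirling's formula gives $p(k)^2\le\frac1{2\pi k}$, so

$$L(k)\le\frac1{2\pi}+\frac1{8\pi\gamma k}\le\frac1{2\pi}+\frac1{16k}=\frac\gamma4.\qquad∎$$

**Proof of Lemma 5.2:** Let $A$ and $B$ be the expected leftover and shortage in (4). We have $(1-F)A+FB=\mu p$. The inequality of arithmetic and geometric means gives $4F(1-F)AB\le\mu^2p^2$. By Lemma A.1 with $k=\lfloor c\rfloor$, we get $AB\le\gamma\mu/4$. ∎

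## Appendix B: Hardness of Finding Hidden Rows

We use the following form of label cover, which follows from Arora et al. (1998) and Raz (1998), with regularity as in Feige (1998). An instance is a bipartite graph $(U,V,E)$ that is regular on each side, together with a map $\pi_e:\mathbb Z_Q\to\{1,\dots,P\}$ for each edge $e$. A labeling gives each $u\in U$ a label in $\mathbb Z_Q$ and each $v\in V$ a label in $\{1,\dots,P\}$. It satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to that of $v$. For every $\eta>0$, there are constants $Q$ and $P$ for which it is NP-hard to distinguish whether some labeling satisfies all edges or every labeling satisfies at most a fraction $\eta$ of them.

**Proof of Lemma 7.1:**

*Construction.* Set $q=\lceil1/\delta\rceil$ and $\eta=\delta^3/(27q)$. Take the corresponding $Q$ and $P$, and set $d=\lceil3Q/\delta^2\rceil$. The ground set is

$$\Omega=\{1,\dots,d\}\times\mathbb Z_Q\times V\times\mathbb Z_q^P,$$

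where the first coordinate is the level. For $x\in\mathbb Z_q^P$, let $x^{(a)}$ be the vector obtained by setting coordinate $a$ of $x$ to zero.

We generate an array as follows. Choose $u\in U$ uniformly. For each $\ell$, choose an edge $e_\ell=(u,v_\ell)$, a shift $\zeta_\ell\in\mathbb Z_Q$ and a vector $x_\ell\in\mathbb Z_q^P$, all uniformly and independently. The entry in row $b\in\mathbb Z_Q$ and column $\ell$ is

$$\big(\ell,\ b+\zeta_\ell,\ v_\ell,\ x_\ell^{(\pi_{e_\ell}(b))}\big).$$

The first two coordinates make the entries distinct. The list $\mathcal A$ has one array for each outcome. The outcomes are equally likely, and there are polynomially many of them because $d$, $q$, $Q$ and $P$ are constants.

*Yes case.* Fix a labeling that satisfies all edges. Let $\Omega^*$ consist of the elements $(\ell,\zeta,v,x)$ in which the coordinate of $x$ indexed by the label of $v$ is zero. We have $|\Omega^*|=N/q\le\delta N$. In every array, the row indexed by the label of $u$ lies in $\Omega^*$.

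*No case.* Fix $\boldsymbol z\in[0,1]^\Omega$. Let $f_v(x)$ be the average of $z_{(\ell,\zeta,v,x)}$ over $\ell$ and $\zeta$. Let $m_v$ be the average of $f_v$ over all $x$, and let $m_{va}$ be its average over the vectors whose coordinate $a$ is zero.

Given $u$, the average of $\boldsymbol z$ over row $b$ is an average of $d$ independent variables in $[0,1]$. Its variance is at most $\frac1{4d}$. Its mean, denoted by $M_{ub}$, is the average of $m_{v,\pi_e(b)}$ over the edges $e=(u,v)$ at $u$. Bounding the largest deviation by the square root of the sum of the squared deviations, the left side of (9) is at most

$$\frac1{|U|}\sum_{u}\max_bM_{ub}+\sqrt{\frac Q{4d}}\ \le\ \frac1{|U|}\sum_u\max_bM_{ub}+\frac\delta3.\tag{13}$$

The functions $\chi_a(x)=(q\,\mathbf 1(x_a=0)-1)/\sqrt{q-1}$ are orthonormal under the uniform distribution on $\mathbb Z_q^P$. The inner product of $f_v$ with $\chi_a$ is $(m_{va}-m_v)/\sqrt{q-1}$. By Bessel's inequality, $\sum_a(m_{va}-m_v)^2\le q$. Thus, the set $L_v=\{a:m_{va}>m_v+\delta/3\}$ has at most $9q/\delta^2$ elements.

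Let $b(u)$ maximize $M_{ub}$, and call $e=(u,v)$ *good* if $\pi_e(b(u))\in L_v$. Label each $u$ with $b(u)$. Label each $v$ with a uniformly random element of $L_v$, or arbitrarily if $L_v$ is empty. Each good edge is satisfied with probability at least $\delta^2/(9q)$. Hence, the fraction of good edges is at most $9q\eta/\delta^2=\delta/3$.

We have $m_{v,\pi_e(b(u))}\le1$ on good edges, and $m_{v,\pi_e(b(u))}\le m_v+\delta/3$ on all other edges. Averaging over the edges and using regularity on both sides, we get

$$\frac1{|U|}\sum_u\max_bM_{ub}\le\frac1{|V|}\sum_vm_v+\frac{2\delta}3=\frac1N\sum_{i\in\Omega}z_i+\frac{2\delta}3.$$

Together with (13), this proves (9).

Finally, taking a fixed number of disjoint copies of the array system preserves both cases and multiplies $N$ by that number. ∎

## Appendix C: Complexity under Random Utility Models

We prove Theorem 4.3(b) with one reduction for each term in the minimum. Write $\kappa=\kappa_1/\kappa_2$ with positive integers $\kappa_1$ and $\kappa_2$. Take an array system from Lemma 7.1 with $\delta\le\kappa$ and $N$ a multiple of $\kappa_2$. In both reductions, the products are the elements of $\Omega$, a special product $0$, and $\kappa_2-1$ products that appear on no list. We set $n=N+\kappa_2$ and $K=\kappa n=\kappa N+\kappa_1$. There is one customer type for each array.

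**Hardness of $\kappa/(1+\kappa)$:**

Product $0$ has revenue $1$, and each product in level $\ell$ has revenue $NQd^{\ell-1}$. Let $T=K+1$. In each of the first $K$ periods, a customer of an additional type arrives, and her list contains only product $0$. In the last period, a customer arrives whose type is a uniformly random array $j$.

For each row $b$ and column $\ell$, she has list $(b,\ell)$ with probability $d^{-\ell}/Q$. This list starts with the entries of array $j$ that lie in columns below $\ell$ and in rows other than $b$, in any fixed order. It ends with the entry in position $(b,\ell)$. These probabilities sum to at most one because $d\ge2$, and she has the empty list with the remaining probability. A list contributes $N/d$ to the expected revenue if it leads to the purchase of its last product. Otherwise, it contributes at most $N/d^2$.

*Yes case.* Stock one unit of each product in $\Omega^*$ and $K-|\Omega^*|$ units of product $0$. Offer product $0$ while it lasts, and offer the last customer a row contained in $\Omega^*$. Each of the $d$ lists for that row leads to its last product. Thus, $\mathsf{opt}\ge K-\delta N+N$.

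*No case.* Suppose that we offer type $j$ an assortment $S$ that meets her array. Let $\ell_0$ be the lowest column with an offered entry, and let $b_0$ be the row of one such entry. List $(b,\ell)$ can lead to its last product only if that product is in $S$ and either $\ell=\ell_0$ or $b=b_0$. At most $Q+|S\cap A_{jb_0}|$ lists do so. The other lists contribute at most $Qd\cdot N/d^2\le\delta N$ in total. Therefore, for any $S$, the expected revenue from type $j$ is at most

$$N\Big(\max_b\frac{|S\cap A_{jb}|}d+2\delta\Big).$$

Let $X$ be the set of stocked products in $\Omega$. Applying (9) to the indicator of $X$, the last period yields at most $|X|+3\delta N$. The first $K$ periods yield at most $K-|X|$. Thus, $\mathsf{opt}\le K+3\delta N$.

The ratio of the two bounds tends to $\kappa/(1+\kappa)$ as $N\to\infty$ and then $\delta\to0$. ∎

**Hardness of $1-\frac15\psi(\kappa)$:**

Each product in $\Omega$ has revenue $1$, and product $0$ has revenue $\frac4{3\delta}$. Let $T=K$. In every period, a customer arrives whose type is a uniformly random array. Her list is drawn as follows, and we do not observe it.

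- With probability $1-\delta$, she is *regular*. She lists the entries of a uniformly random column of her array.
- With probability $\delta$, she is *premium*. She picks a uniformly random subset of the rows, lists all entries in those rows, and lists product $0$ last.

If an assortment contains product $0$ and meets $\nu$ rows of her array, then the expected revenue from product $0$ is $\frac43\,2^{-\nu}$.

*Yes case.* Offer each type product $0$ together with a row contained in $\Omega^*$. The expected revenue per period is at least $1-\delta+\frac23$. This gives a feasible solution to (2), since the total demand is at most $T=K$. By (8),

$$\mathsf{opt}\ge\Big(1-\sqrt{\tfrac{\delta N+1}K}\Big)\Big(\frac53-\delta\Big)K.$$

*No case.* For $i\in\Omega$, define $u_{it}$ and $z_{it}$ as in Section 6 with $\beta_{it}=1/N$. Let

$$H_t(\boldsymbol x)=\frac13\sum_{i\in\Omega}u_{it}(x_i)+\Big(\frac43+2\delta\Big)(T-t+1).$$

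Write $z_i=z_{it}(x_i)$. By (7), the bracket in (1), evaluated with $H_{t+1}$, equals $\frac23+\frac13z_i\in[\frac23,1]$ for $i\in\Omega$. It equals $r_0$ for product $0$.

Consider an assortment that meets $\nu$ rows of array $j$. Premium customers contribute at most $\frac43\,2^{-\nu}+\delta$ to the objective of the maximization in (1). Regular customers contribute:

- zero, if $\nu=0$;
- at most $\frac23+\frac13\max_b\frac1d\sum_{i\in A_{jb}}z_i$, if $\nu=1$;
- at most $1$, if $\nu\ge2$.

In all three cases, the total is at most $\frac43+\delta+\frac13\max_b\frac1d\sum_{i\in A_{jb}}z_i$. By (9) and (7), its average over the types is at most

$$\frac43+2\delta+\frac1{3N}\sum_{i\in\Omega}z_i=H_t(\boldsymbol x)-H_{t+1}(\boldsymbol x).$$

Hence, $J_1\le H_1$. Using (10) with $\mu=K/N$, along with the concavity and monotonicity of $s(\mu,\cdot)$, we get

$$\mathsf{opt}\le\frac N3\,s\Big(\frac KN,\frac KN\Big)+\frac K{3N}+\Big(\frac43+2\delta\Big)K.$$

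Recall that $s(\kappa,\kappa)=\kappa(1-\psi(\kappa))$. As $N\to\infty$ and then $\delta\to0$, the bounds on $\mathsf{opt}/K$ tend to $\frac53$ in the Yes case and to $\frac53-\frac13\psi(\kappa)$ in the No case. Their ratio is $1-\frac15\psi(\kappa)$. ∎
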